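# On the Number of Parse Trees That Survive Semantic Type Checking

Claude

*Autonomous unpublished manuscript*

## Abstract

A string of $n$ words has about $4^n$ binary bracketings. Oates, Armstrong, Harris and Nejman (2004) proposed learning syntax from the bracketings that pass semantic type checking, and asked how many of these there can be. We study this question when each word has one type and function application is the only rule. If types specify the side on which each argument appears, as in classical categorial grammar, the maximum for a given result type is exactly $\binom{n-1}{\lfloor (n-1)/2\rfloor}$, about $2^n$. Montague's undirected types do exponentially worse: a fixed lexicon admits $\Omega((2\sqrt2)^n/n^{3/2})$ parses. No undirected lexicon admits more than $3.82^n$ parses, and no first-order one more than $(2+\sqrt2)^n$ parses of basic type. The exact worst-case growth rate for undirected types remains open. Averaged over all orders of the words, their maximum is exactly $2^{n-1}/n$.

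## Introduction

Reversible context-free grammars can be learned from positive examples if each string comes with its unlabeled derivation tree (Sakakibara 1992). A learner who hears only strings must get the trees elsewhere. Oates et al. (2004) obtain them from lexical semantics. Each word has a type, and a bracketing is kept only if, at every node, one child can be applied to the other.

The value of this filter depends on how much it removes. Oates et al. bound the number of surviving trees by the number of all bracketings, which is the Catalan number $C(n-1)$, where $C(k)=\frac{1}{k+1}\binom{2k}{k}$. They give a five-word sentence for which 3 of the 14 bracketings survive, and an algorithm that counts the survivors for a given string. This leaves open what the filter can guarantee. Catalan numbers do arise in syntax (Church & Patil 1982), and one type per word is enough for directed categorial grammars to encode every context-free language (Vishnikin & Okhotin 2025). It is therefore not obvious that types must reduce the growth rate at all.

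This paper shows that they must, and gives limits on how far they can. Throughout, each word has one type and application is the only rule. The upper bounds do not depend on the size of the lexicon. There are three contributions.

1. For directed types, a string has at most $\binom{n-1}{\lfloor(n-1)/2\rfloor}$ parses of a given type, and this is attained for every $n$ (Theorem 1). The reason is that one bit per word determines the parse, even when functions can be arguments of other functions.
2. For the undirected types of Oates et al., the Catalan bound cannot be improved below $\Omega((2\sqrt2)^n/n^{3/2})$ (Theorem 2). It can be improved to $(2+\sqrt2)^n$ for first-order lexicons and a basic result type (Theorem 3), and to $3.82^n$ in general (Theorem 4).
3. Any $n$ words with undirected types, put in uniformly random order, have at most $2^{n-1}/n$ parses in expectation, and this is attained (Theorem 5).

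## Background

This section fixes notation for types and describes parses in terms of the words that head them.

### Types and Parses

Fix a set of basic types containing $e$ and $t$. An *undirected type* is a basic type or a pair $\langle\alpha,\beta\rangle$ of undirected types. An expression of type $\langle\alpha,\beta\rangle$ combines with an adjacent expression of type $\alpha$, on either side, to give one of type $\beta$.

*Directed types* (Ajdukiewicz 1935; Bar-Hillel 1953) use two constructors instead. The type $\beta/\alpha$ takes its argument $\alpha$ on the right, and $\alpha\backslash\beta$ takes it on the left. Both return $\beta$. The remaining definitions apply to both kinds of type.

The *size* $|\tau|$ is the number of occurrences of basic types in $\tau$. The *arity* of $\tau$ is the number of arguments it takes before becoming basic. These argument positions, in order, are its *slots*. We write $\tau^{(j)}$ for the type that remains after the first $j$ slots are filled, so that

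$$|\tau|=|\tau^{(0)}|>|\tau^{(1)}|>|\tau^{(2)}|>\cdots. \tag{1}$$

A type is *first-order* if all of its slots require basic types.

Since each word has one type, we treat a string as a sequence of types. A *parse* is a binary bracketing in which, at each interior node, one child (the *functor*) can be applied to the other (the *argument*). A functor's type is larger than its argument's, so the bracketing determines the roles and types of all nodes. Following Oates et al., $T_\alpha(s)$ denotes the set of parses of $s$ whose root has type $\alpha$. Their semantically valid trees are the members of $T_t(s)$.

### Heads, Governors and Signs

The *head* of a leaf is the word at that leaf. The head of an interior node is the head of its functor child. The *phrase* of a word is the largest subtree that it heads.

The phrase of every word other than the head of the root is an argument, and the head of the corresponding functor is the word's *governor*. The word has *sign* $\rightarrow$ if its phrase is a left child, so that its governor lies to the right. It has sign $\leftarrow$ if its phrase is a right child.

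For example, give *Nathaniel loves Isabel* the types $e$, $(e\backslash t)/e$, $e$. The verb heads the parse and governs both names. *Nathaniel* has sign $\rightarrow$ and *Isabel* has sign $\leftarrow$.

## Counting Parses with Directed Types

With higher-order types, a word may be a functor in one parse and an argument in another. The number of slots it uses is not known in advance. We first show that the signs settle all such choices, and then that few sign sequences are possible.

### Recovering a Parse from Its Signs

The idea is to find two adjacent words whose signs point at each other and fuse them into one word. The fusion is a form of function composition (Lambek 1958; Steedman 2000). What matters here is that the two types leave only one way to do it.

**Lemma 1** *Let $s$ be a string of $n$ directed types, and let $\sigma_2,\dots,\sigma_n$ be signs. At most one parse of $s$ is headed by the first word and gives word $i$ the sign $\sigma_i$ for every $i\ge2$.*

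**Proof:** We use induction on $n$, the case $n=1$ being trivial. Let $n\ge2$ and let $T$ be such a parse. The governor of the last word lies to its left, so $\sigma_n$ is $\leftarrow$. Define $\sigma_1$ to be $\rightarrow$. Let $i$ be the least index such that $\sigma_i$ is $\rightarrow$ and $\sigma_{i+1}$ is $\leftarrow$. This index does not depend on $T$. Write $u$ and $v$ for words $i$ and $i+1$, and also for their types.

Let $\nu$ be the lowest common ancestor of $u$ and $v$, with left child $\nu_1$ and right child $\nu_2$. Then $u$ is the last word of $\nu_1$. If $u$ did not head $\nu_1$, it would have a governor inside $\nu_1$, hence to its left, contrary to the choice of $i$. So $u$ heads $\nu_1$. Likewise $v$ is the first word of $\nu_2$ and heads it. Therefore

$$\nu_1=(P_a\,(\cdots(P_1\,u)\cdots)),\qquad \nu_2=((\cdots(v\,Q_1)\cdots)\,Q_b)$$

for some $a,b\ge0$, where the $P_j$ and $Q_j$ are arguments. These two nodes have types $u^{(a)}$ and $v^{(b)}$. Let $\rho$ be the type of $\nu$.

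We claim that the types $u$ and $v$ determine $a$, $b$, $\rho$, and which child of $\nu$ is the functor. Let $a^*$ be the length of the initial run of left slots of $u$, and $b^*$ the length of the initial run of right slots of $v$. Then $a\le a^*$ and $b\le b^*$. There are two cases.

- If $\nu_1$ is the functor, then $u^{(a)}=\rho/v^{(b)}$. Hence $a=a^*$, and (1) gives $|u^{(a^*)}|>|v^{(b)}|\ge|v^{(b^*)}|$.
- If $\nu_2$ is the functor, then $v^{(b)}=u^{(a)}\backslash\rho$. Hence $b=b^*$, and (1) gives $|v^{(b^*)}|>|u^{(a)}|\ge|u^{(a^*)}|$.

Comparing $|u^{(a^*)}|$ with $|v^{(b^*)}|$ thus decides the case. In the first case, $u^{(a^*)}$ reveals $\rho$ and $v^{(b)}$, and $v^{(b)}$ determines $b$ by (1). The second case is symmetric. This proves the claim.

Replace $u$ and $v$ by one new word $w$. Its type takes the first $a$ arguments of $u$ on the left, then the first $b$ arguments of $v$ on the right, and returns $\rho$. By the claim, the resulting string $s'$ does not depend on $T$. Replacing the subtree at $\nu$ by

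$$((\cdots((P_a\,(\cdots(P_1\,w)\cdots))\,Q_1)\cdots)\,Q_b),$$

which also has type $\rho$, gives a parse $T'$ of $s'$.

In $T'$, the word $w$ takes over the role of the head of $\nu$, and all other words keep their signs. Thus $T'$ is headed by its first word, and its signs do not depend on $T$. By induction there is only one possibility for $T'$. Finally, $T$ is recovered from $T'$ by undoing the replacement at the node $a+b$ levels above $w$. $\square$

### The Exact Maximum

The next lemma is in the spirit of van Benthem's (1991) count invariants. It counts applications where those invariants count basic types.

**Lemma 2** *Let $s$ be a string of directed types. All parses in $T_\alpha(s)$ have the same number of applications whose argument is on the left.*

**Proof:** Fix a parse. Let $F(\tau)$ be its number of functor nodes of type $\tau$, and let $\ell(\tau)$ be the number of words of type $\tau$. Every node is a leaf or the result of an application. Every node is also exactly one of a functor, an argument, and the root. Counting nodes of type $\tau$ in both ways gives

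$$\ell(\tau)+\sum_{\rho\text{ returns }\tau}F(\rho)\;=\;F(\tau)+\sum_{\rho\text{ takes }\tau}F(\rho)+\delta(\tau=\alpha).$$

Here "takes" and "returns" refer to a single application, and $\delta$ is 1 if its condition holds and 0 otherwise.

Every $\rho$ in either sum is larger than $\tau$, and $F$ vanishes on types larger than all those in $s$. By downward induction on size, $s$ and $\alpha$ determine $F$. The number in the lemma is the sum of $F(\tau)$ over all $\tau$ of the form $\gamma\backslash\beta$. $\square$

**Theorem 1** *For every string $s$ of $n$ directed types and every type $\alpha$,*

$$|T_\alpha(s)|\le\binom{n-1}{\lfloor(n-1)/2\rfloor}.$$

*For every $n\ge1$, equality holds with $\alpha=t$ for a string over the types $t/t$, $t$ and $t\backslash t$.*

**Proof:** Put an extra word of type $\alpha/\alpha$ in front of $s$. Applying it to the parses in $T_\alpha(s)$ gives distinct parses of the longer string, all headed by the first word. By Lemma 1, they give distinct sign sequences to the $n$ original words.

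The last sign is always $\leftarrow$. The number $k$ of signs $\rightarrow$ is the number of applications with argument on the left, which is fixed by Lemma 2. Hence

$$|T_\alpha(s)|\le\binom{n-1}{k}\le\binom{n-1}{\lfloor(n-1)/2\rfloor}.$$

For equality, take $k=\lfloor(n-1)/2\rfloor$ and the string $(t/t)^{n-1-k}\;t\;(t\backslash t)^{k}$. Starting from the word of type $t$, the modifiers on the two sides can be attached in any interleaved order. This gives $\binom{n-1}{k}$ different parses. $\square$

A learner who knows directed types thus needs at most $n-1$ further bits to recover the tree of a sentence. In the worst case, $n-\frac12\log_2n-O(1)$ bits are necessary. The meaning of the sentence need not supply any of them. If all modifiers in the extremal string denote the same function, then all of its parses have the same meaning.

## Counting Parses with Undirected Types

We now turn to the setting of Oates et al. All types from here on are undirected.

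### A Lower Bound

Theorem 1 fails by an exponential factor when directions are dropped. The example uses the lexicon in Table 1. It multiplies two familiar sources of ambiguity: the grouping of conjuncts (Church & Patil 1982), and the order in which a two-place word takes its arguments (see, e.g., Milward 1995).

Table 1: A lexicon with many semantically valid parses.

| Lexeme | Semantic type |
|---|---|
| p | $t$ |
| not | $\langle t,t\rangle$ |
| and | $\langle t,\langle t,t\rangle\rangle$ |

The following theorem counts the parses of the example. It also shows that no other arrangement of zero-place and two-place first-order words has more.

**Theorem 2** *Let $n=2k+1$. The string $\mathrm{p}\,(\mathrm{and}\ \mathrm{p})^k$ has exactly $2^kC(k)$ parses of type $t$. If $s$ is any string of $n$ first-order types, each of arity 0 or 2, and $\alpha$ is basic, then $|T_\alpha(s)|\le2^kC(k)$.*

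**Proof:** There are $C(k)$ ways to group the conjuncts. Each of the $k$ conjunctions can then be bracketed as $((P\ \mathrm{and})\ Q)$ or as $(P\ (\mathrm{and}\ Q))$. This gives $2^kC(k)$ different parses, so it remains to prove the upper bound.

In a parse of $s$ of basic type, the phrase of every word has basic type, so every slot is filled. There are $2k$ applications. Hence there are $k$ two-place words and $k+1$ zero-place words.

Delete the two-place words from the parse, and suppress the nodes left with one child. The result is a binary tree on the $k+1$ zero-place words. Its $k$ interior nodes are the applications that fill second slots. At each of them, mark the child on the functor side. There are $2^kC(k)$ such marked trees, so it suffices to show that the marked tree and $s$ determine the parse.

The parse is rebuilt by attaching, for each interior node $\nu$, one two-place word at the left or right end of the marked child of $\nu$. Call the position between the two children of $\nu$ the *gap* of $\nu$. One end of the marked child is at this gap. The other is at the gap of a proper ancestor of $\nu$, or at an end of the string.

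It follows that the gap of $\nu$ receives words only from $\nu$ and its descendants. The string specifies how many two-place words lie in that gap. Once the choices at the proper descendants are known, this number determines the choice at $\nu$. Working upward determines the whole parse. $\square$

For even $n$, put *not* in front of the string of length $n-1$. Since $C(k)=\Theta(4^k/k^{3/2})$, Table 1 yields strings of every length $n$ with $\Omega((2\sqrt2)^n/n^{3/2})$ semantically valid parses. Any learner that lists all valid parses must handle that many trees. Table 2 shows the size of the effect.

Table 2: Numbers of trees for strings of length $n$.

| $n$ | Directed maximum | Undirected example | All bracketings |
|---|---|---|---|
| 5 | 6 | 8 | 14 |
| 11 | 252 | 1,344 | 16,796 |
| 21 | 184,756 | 17,199,104 | 6,564,120,420 |

### An Upper Bound for First-Order Types

When first-order words may have any arity, a parse can be described by a sign for each word and a side for each slot. There are about $4^n$ such descriptions. We show that a random one is exponentially unlikely to be consistent.

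**Theorem 3** *If $s$ is a string of $n$ first-order types and $\alpha$ is basic, then $|T_\alpha(s)|\le\frac12(2+\sqrt2)^n$.*

**Proof:** Assume that $T_\alpha(s)$ is nonempty. As before, every slot is filled in every parse, so the arities sum to $n-1$. A *code* assigns a sign to each word and a side to each slot. There are $2^{2n-1}$ codes. Each parse has a code, in which we give the head of the root the sign $\leftarrow$.

We run a code from left to right on a stack with two symbols. The symbol $O$ stands for a word awaiting its governor, and $S$ for a slot awaiting its argument. The stack initially holds one $S$. A word with $a$ left slots and $b$ right slots acts as follows.

1. It pops $O$ exactly $a$ times.
2. It pushes $O$ if its sign is $\rightarrow$, and pops $S$ if its sign is $\leftarrow$.
3. It pushes $S$ exactly $b$ times.

The run fails if a symbol to be popped is not on top.

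Consider the code of a parse. By induction on phrases, a phrase whose head has sign $\rightarrow$ has the net effect of pushing $O$. A phrase whose head has sign $\leftarrow$, started with $S$ on top, has the net effect of popping that $S$. So the run succeeds and ends with an empty stack.

Apart from the initial $S$, matching each pop with its push pairs each word with its governor. The left slots of a word are filled in order by its left arguments, from nearest to farthest, and likewise on the right. Thus the code determines the parse.

Now choose a code uniformly at random, and put $c=1/\sqrt2$. Let $\Phi_i=0$ if the run fails within the first $i$ words. Otherwise let $\Phi_i=c^{\,m}$, where $m$ is the number of maximal blocks of $O$'s in the stack after word $i$.

Condition on a successful run through word $i-1$. Let $r\ge0$ be the number of consecutive $O$'s on top of the stack, and let $d$ be the arity of word $i$.

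- Suppose $r=0$. A successful step with sign $\rightarrow$ creates one block. A successful step with sign $\leftarrow$ leaves the number of blocks unchanged. The expected value of $\Phi_i/\Phi_{i-1}$ is at most $(c+1)/2$.
- Suppose $r\ge1$. A successful step with sign $\rightarrow$ leaves the number of blocks unchanged. A successful step with sign $\leftarrow$ removes one block, but it requires $a=r$. That event has probability $\binom dr2^{-d}\le\frac12$, independently of the sign. The expected ratio is at most $\frac12\left(1+\frac1{2c}\right)=(1+c)/2$.

Since $\Phi_0=1$, we obtain $\mathbb E[\Phi_n]\le((1+c)/2)^n$. The code of every parse has $\Phi_n=1$. Therefore

$$|T_\alpha(s)|\le2^{2n-1}\left(\frac{1+c}{2}\right)^n=\tfrac12(2+\sqrt2)^n.\qquad\square$$

### An Upper Bound for Arbitrary Types

The previous proof needs to know how many slots each word uses. For higher-order types we rely instead on a local obstruction, which applies at every level of a tree.

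**Lemma 3** *Of the five bracketings of any four types, at most four are parses.*

**Proof:** First suppose that both bracketings of a triple $A,B,C$ are parses. We show that one of the following holds.

(i) Both $A$ and $C$ take $B$ as their argument.

(ii) $B$ takes each of $A$ and $C$ as its argument, so that $A=C$.

Otherwise, up to reflection, $A=\langle B,X\rangle$ and $B=\langle C,Y\rangle$. The parse $(A\,(B\,C))$ then combines $A$ with $Y$. But $|Y|<|B|<|A|$, so $Y$ is neither the argument type of $A$ nor a functor that takes $A$. This is a contradiction.

Now suppose that all five bracketings of $A,B,C,D$ are parses. Up to reflection, $C=\langle B,Y\rangle$. The triple $A,B,C$ must satisfy (i), so $A=\langle B,X\rangle$ for some $X$. The triple $B,C,D$ must satisfy (ii), so $D=B$.

Both $((A\,(B\,C))\,D)$ and $(A\,((B\,C)\,D))$ are parses, so the triple $A,Y,B$ also satisfies (i) or (ii). Case (ii) gives $A=B$. Case (i) gives $Y=B$ and makes $B$ its own argument type. Both are impossible by size. $\square$

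**Theorem 4** *Every string of $n$ undirected types has at most $(729/191)^n<3.82^n$ parses, counting all root types together.*

**Proof:** Assign weights to the nodes of a parse from the bottom up. A leaf has weight 1. If the weights of the children of a node sum to $q\le3$, the node has weight $q$. If they sum to $q\in\{4,5,6\}$, the node has weight 1.

Call a subtree a *unit* if its root has weight 1. A subtree of weight 2 consists of two units. A subtree of weight 3 consists of three units, in one of two shapes.

A unit that is not a leaf is therefore a bracketing of $q\in\{4,5,6\}$ smaller units. Once those units are fixed, at most four bracketings are possible:

- For $q=4$, this is Lemma 3.
- For $q=5$, the children have weights 2 and 3 in either order, giving $2+2$ shapes.
- For $q=6$, both children have weight 3, giving $2\cdot2$ shapes.

Let $u(n)$ be the maximum, over strings of length $n$, of the number of parses that are units. Then $u(1)=1$, and for $n\ge2$,

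$$u(n)\le4\sum_{q=4}^{6}\ \sum_{\substack{n_1+\dots+n_q=n\\ n_j\ge1}}u(n_1)\cdots u(n_q).$$

Put $z=191/729$ and $U_N=\sum_{n\le N}u(n)z^n$. We have $U_1=z\le\frac13$. If $U_N\le\frac13$, then

$$U_{N+1}\le z+4\left(U_N^4+U_N^5+U_N^6\right)\le\frac{191}{729}+\frac{52}{729}=\frac13.$$

So $U_N\le\frac13$ for all $N$. The root of any parse has weight 1, 2 or 3. The number of parses of a string of length $n$, multiplied by $z^n$, is therefore at most $U_n+U_n^2+2U_n^3<1$. $\square$

In particular, whatever the lexicon, type checking rejects all but an $O(0.955^n)$ fraction of the bracketings.

## Averaging over Word Orders

The string in Theorem 2 owes its many parses to the order of its words. On average, undirected types are as restrictive as directed types are in the worst case.

**Theorem 5** *If any $n$ words with undirected types are permuted uniformly at random, the expected number of parses, counting all root types together, is at most $2^{n-1}/n$. Equality is attained for every $n$.*

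**Proof:** Treat the $n$ words as distinguishable. A *term* is a well-typed expression built by application that uses each word exactly once. A term has $2^{n-1}$ layouts, obtained by placing each argument to the left or right of its functor. The layouts of all terms correspond bijectively to the pairs consisting of a permutation and a parse of the permuted string. It therefore suffices to show that there are at most $(n-1)!$ terms.

We use induction, the case $n=1$ being trivial. For $n\ge2$, fix a word $u$ whose type has maximum size. No node has a larger type, so the leaf $u$ is a functor in every term. If any term exists, then $u$ has a type $\langle\gamma,\beta\rangle$. In each term, its first argument consists of some other word $v$ applied to arguments $Q_1,\dots,Q_b$, where $v^{(b)}=\gamma$. There are at most $n-1$ choices of $v$, and $v$ determines $b$ by (1).

Fix $v$. Replace $u$ and $v$ by one word $w$ that takes the first $b$ arguments of $v$ and returns $\beta$. Replacing $u(v\,Q_1\cdots Q_b)$ by $w\,Q_1\cdots Q_b$ maps the terms with this choice of $v$ injectively to terms on a fixed set of $n-1$ words. Hence there are at most $(n-1)(n-2)!=(n-1)!$ terms.

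One word of type $t$ and $n-1$ words of type $\langle t,t\rangle$ form exactly $(n-1)!$ terms, which gives equality. $\square$

## Conclusion

With one type per word and application as the only rule, type checking always reduces the number of candidate trees by an exponential factor. Theorem 1 gives the exact worst case for directed types, with growth rate 2. Theorems 2 and 4 place the worst-case rate for undirected types between $2\sqrt2$ and $3.82$. Theorem 5 shows that the rate returns to 2 when word order is random.

The closest counting work that we know of concerns the commutative Lambek calculus. Van Benthem (1991) showed that a sequent has finitely many normal proofs, and Tiede (1999) reduced counting them to enumerating certain minimal sequents. That calculus includes abstraction, and those results do not bound the number of parses in terms of the number of words alone. Vishnikin and Okhotin (2025) construct ambiguous strings of directed types in order to simulate context-free grammars. We know of no earlier bound, valid for all lexicons, that improves on the Catalan growth rate for either kind of type.

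Two tools used here come from dependency parsing. The stack in Theorem 3 is a version of the bracket encoding of noncrossing graphs (Yli-Jyrä & Gómez-Rodríguez 2017). The sign of a word is one of the four bits with which Gómez-Rodríguez, Roca and Vilares (2023) encode an untyped projective tree. Lemma 1 shows that, given directed types, this bit alone is enough.

We have not determined the worst-case growth rate for undirected types. We conjecture that it is $2\sqrt2$, but Theorem 2 proves this only for first-order words of arity 0 or 2 and a basic result type. A natural next step is to extend it to all first-order lexicons, where Theorem 3 leaves the rate between $2\sqrt2$ and $2+\sqrt2$.
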